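# A SHORT PROOF OF THE LOCAL BIAS AND VARIANCE FORMULAS FOR REGRESSION SPLINES, WITH A BOUNDARY CORRECTION

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the formulas of Zhou, Shen and Wolfe (1998) for the pointwise bias and variance of a regression spline of order $m$. The assumptions are theirs: the regression function has $m$ continuous derivatives, the knots have bounded mesh ratio and asymptotically equal neighboring spacings, and the design distribution approaches one with a positive continuous density faster than the mesh shrinks. The proof uses no theorem on B-splines, band matrices or spline approximation. It gives the variance formula on all of $[0,1]$, and the Bernoulli polynomial formula for the bias at every fixed interior point (everywhere, if $m\le2$). For $m\ge3$, the published bias formula omits a term of the same order near the endpoints. The same proof supplies this term, and the corrected formula holds uniformly on $[0,1]$.

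*AMS subject classifications.* Primary 62G08; secondary 62G20, 41A15.

*Key words and phrases.* Regression splines, equivalent kernel, Bernoulli polynomial, asymptotic bias, asymptotic variance, boundary effect.

## 1. Introduction.

Suppose that a function $f$ on $[0,1]$ is observed with noise,

$$y_\nu=f(x_\nu)+\varepsilon_\nu,\qquad \nu=1,\dots,n, \tag{1}$$

and that the errors are uncorrelated, with mean $0$ and variance $\sigma^2>0$. When the design points $x_\nu$ are random, these conditions are understood conditionally on the design.

Knots $0=t_0<t_1<\cdots<t_{k_0+1}=1$ divide $[0,1]$ into the cells $I_0=[0,t_1]$ and $I_j=(t_j,t_{j+1}]$, $1\le j\le k_0$. For a fixed $m\ge1$, let $S$ be the space of splines of order $m$. Its members are polynomials of degree less than $m$ on each cell, and the two polynomials that meet at a knot $t_j$ differ by a multiple of $(z-t_j)^{m-1}$. For $m\ge2$, the last condition says that the spline belongs to $C^{m-2}[0,1]$. The regression spline $\hat f$ minimizes $\sum_\nu(y_\nu-s(x_\nu))^2$ over $s\in S$.

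Agarwal and Studden (1980) found the asymptotic integrated mean square error of $\hat f$, and Huang and Studden (1993) studied its equivalent kernel. Zhou, Shen and Wolfe (1998), hereafter ZSW, obtained formulas for its pointwise bias and variance. Their proof has four lemmas on the B-spline Gram matrix and imports four further results: the stability of the B-spline basis [de Boor (1978)], the decay of inverses of band matrices [Demko (1977)], a uniform expansion of the spline approximation error [Barrow and Smith (1978)] and a near-orthogonality estimate [Agarwal and Studden (1980)].

Later work widened the setting. Huang (2003) proved asymptotic normality for general spline spaces and bounded the bias through the sup-norm stability of the projection. Claeskens, Krivobokova and Opsomer (2009) and Xiao (2019) treated penalized splines. Cattaneo, Farrell and Feng (2020) extended the argument of ZSW to general local bases, starting from a uniform expansion of the approximation error. Yang and Zhang (2026) derived interior error expansions for spline Galerkin methods on locally uniform meshes, again using the inverse of a band matrix.

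The purpose of this paper is to prove the theorem of ZSW without any of the four imported results. We work with the spline $K_x$ that gives the weights of the observations in $\hat f(x)$. The variance formula follows at once from an extremal property of $K_x$, and cutting off the tail of $K_x$ shows that it decays geometrically. Because of this decay, no uniformly accurate spline approximation to $f$ is needed. It is enough to subtract from $f$ one explicit spline that is accurate near $x$. Integration by parts then turns the remaining part of the bias into a telescoping sum.

The end terms of this sum show that the theorem cannot be proved exactly as printed. ZSW assert their bias formula in every cell, and for $m\ge3$ it is false near the boundary (Proposition 2.3). We prove it as printed for $m\le2$, and for every $m$ away from the endpoints. With the end terms included, we prove it for every $m$ uniformly on $[0,1]$.

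Several of the ideas are old. The tail argument for geometric decay is due to Douglas, Dupont and Wahlbin (1975); see also de Boor (1976). We apply it directly to $K_x$ and the empirical measure. Treating the variance by comparing empirical and theoretical norms follows Huang (2003), and the extremal property is the classical one for reproducing kernels. It is also classical that, for integer knots on the whole line, the projection error of $z^m$ is a periodic Bernoulli function; see Beśka and Dziedziul (2018) and the references there. The same function underlies Barrow and Smith (1978), and our integration by parts is that of the Euler–Maclaurin formula. What we add is the direct local calculation of the bias and the explicit boundary term, which we have not found elsewhere.

Section 2 states the bias and variance formulas. Sections 3 and 4 record their consequences for asymptotic normality and confidence intervals. Section 5 contains all the proofs.

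## 2. Asymptotic bias and variance.

Put $h_j=t_{j+1}-t_j$ and $h=\max_jh_j$. The knots depend on $n$, and we assume that

$$k_0\to\infty,\qquad \max_j|h_{j+1}-h_j|=o(k_0^{-1}),\qquad h\big/\min_jh_j\le M \tag{2}$$

for a constant $M$. Thus $h$ is of exact order $k_0^{-1}$. Let $Q_n$ be the empirical distribution of the design, and let $Q$ be a distribution on $[0,1]$ with a positive continuous density $q$. For a fixed design we assume that

$$\delta_n=\sup_{0\le z\le1}|Q_n(z)-Q(z)|=o(k_0^{-1}). \tag{3}$$

These are the conditions of ZSW, who leave $k_0\to\infty$ implicit. Their further condition $k_0=o(n)$ follows from (3), since $\delta_n\ge1/(2n)$.

The Bernoulli polynomials are determined by $B_0=1$ and, for $k\ge1$, by $B_k'=kB_{k-1}$ and $\int_0^1B_k(u)\,du=0$. They are monic and satisfy

$$B_k(u+1)-B_k(u)=ku^{k-1}. \tag{4}$$

Throughout, $i$ denotes the index of the cell that contains $x$. Let $\mathbf N(x)$ be the column vector of B-splines, or any other basis of $S$, and put

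$$b(x)=-\frac{f^{(m)}(x)h_i^m}{m!}B_m\Big(\frac{x-t_i}{h_i}\Big),\qquad G(q)=\int_0^1\mathbf N(z)\mathbf N(z)^{\mathsf T}q(z)\,dz .$$

(ZSW use the length of the preceding cell in place of $h_i$. By (2), this changes $b(x)$ by $o(h^m)$.)

Write $\langle g_1,g_2\rangle_n=\int g_1g_2\,dQ_n$. By Lemma 5.1, this is an inner product on $S$ for large $n$. Hence there is a unique $K_x\in S$, the equivalent kernel, such that

$$\langle K_x,s\rangle_n=s(x)\qquad\text{for all }s\in S. \tag{5}$$

The boundary term is $e(x)=f^{(m)}(x)q(x)\,[F_x(1)-F_x(0)]$, where

$$F_x(z)=\sum_{l=0}^{m-2}\gamma_l\,h_i^{m+l+1}K_x^{(l)}(z),\qquad \gamma_l=\frac{(-1)^lB_{m+l+1}(0)}{(m+l+1)!}.$$

**THEOREM 2.1** (Bias and variance: fixed design). *Assume* (2), (3) *and* $f\in C^m[0,1]$. *Then, uniformly in* $x\in[0,1]$,

$$E\hat f(x)-f(x)=b(x)+e(x)+o(h^m), \tag{6}$$

$$\operatorname{Var}\hat f(x)=\frac{\sigma^2}{n}\mathbf N(x)^{\mathsf T}G^{-1}(q)\mathbf N(x)+o\big((nh)^{-1}\big). \tag{7}$$

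*If* $m\le2$, *then* $e\equiv0$. *For every* $m$, *there are constants* $C$ *and* $\rho\in(0,1)$ *such that, for large* $n$,

$$|e(x)|\le Ch^m\rho^{\min(i,\,k_0-i)}. \tag{8}$$

*Consequently*

$$E\hat f(x)-f(x)=b(x)+o(h^m) \tag{9}$$

*uniformly on* $[0,1]$ *if* $m\le2$. *For every* $m$, (9) *holds uniformly on* $[a_n,1-a_n]$ *whenever* $a_n/h\to\infty$, *and in particular at each fixed* $x\in(0,1)$.

**THEOREM 2.2** (Bias and variance: random design). *Assume* (2), $f\in C^m[0,1]$ *and* $k_0=o(n^{1/2})$, *and let the design points be independent with distribution* $Q$. *Then the conclusions of Theorem* 2.1 *hold for the conditional mean and variance given the design, with* $o_p$ *in place of* $o$, *and with* (8) *holding with probability tending to* $1$.

The next result shows that $e(x)$ cannot be dropped from (6). It is not used in the proofs of the theorems.

**PROPOSITION 2.3** (The boundary term is needed). *Assume* (2) *and* (3), *and let* $f(z)=z^m$.

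(a) *If* $m=3$, *then* $b(1)=0$, *but* $E\hat f(1)-f(1)\le-ch^3$ *for some* $c>0$ *and all large* $n$.

(b) *For every* $m\ge3$, $\sup_x|e(x)|\ge ch^m$ *for some* $c>0$ *and all large* $n$.

REMARK 1. The step of ZSW that fails at the boundary follows their equation (24). It asserts that the approximation error has inner product $o(h^{m+1})$ with every B-spline. For $m=3$, the last B-spline is supported on the last cell, where it equals $v^2$ in the local coordinate $v\in(0,1]$. Since $\int_0^1v^2B_3(v)\,dv=-1/120$, the inner product has exact order $h^4$ whenever $f^{(3)}(1)\ne0$.

REMARK 2. By (8), the bias is still $O(h^m)$ uniformly on $[0,1]$, and $e$ contributes only $o(h^{2m})$ to its integrated square. Cattaneo, Farrell and Feng [(2020), Lemma 3.1] retain the projection of the leading approximation error as a second bias term, and $e(x)$ is the counterpart of that term here. By (6), formula (9) holds at a point exactly when $e(x)=o(h^m)$ there. For $m\ge4$, we do not determine the exact order of $e$ at the two points $0$ and $1$ themselves.

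## 3. Asymptotic normality.

The bound on $K_x$ used for the bias also gives the limit distribution. In this section and the next, variances are conditional on the design when it is random.

**THEOREM 3.1** (Asymptotic normality). *Let the assumptions of Theorem* 2.1 *or* 2.2 *hold. Suppose that the errors are independent of one another and of the design, with a common distribution that does not depend on* $n$, *and that* $k_0\ge cn^{1/(2m+1)}$ *for some* $c>0$. *Then, for each fixed* $x\in[0,1]$,

$$\frac{\hat f(x)-f(x)-b(x)-e(x)}{\sqrt{\operatorname{Var}\hat f(x)}}\to_dN(0,1). \tag{10}$$

*The term* $e(x)$ *may be omitted if* $0<x<1$ *or* $m\le2$.

## 4. Confidence intervals.

Undersmoothing removes both bias terms. The pointwise intervals of ZSW therefore remain valid at the endpoints. We do not revisit their confidence bands.

**THEOREM 4.1** (Confidence interval). *Let the assumptions of Theorem* 3.1 *hold, and suppose that* $k_0n^{-1/(2m+1)}\to\infty$. *Then, for each fixed* $x\in[0,1]$ *and* $\alpha\in(0,1)$, *the interval*

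$$\hat f(x)\pm z_{\alpha/2}\sqrt{\operatorname{Var}\hat f(x)}$$

*covers* $f(x)$ *with probability tending to* $1-\alpha$. *Here* $z_{\alpha/2}$ *is the upper* $\alpha/2$ *point of* $N(0,1)$.

## 5. Proofs of theorems.

Let $\|g\|_j=\sup_{I_j}|g|$. The letters $C$ and $c$ denote positive constants that do not depend on $n$, $x$, the cell or the design. We write $a\asymp a'$ when $ca'\le a\le Ca'$. We take $n$ so large that $\delta_n/h$ is below a suitable positive constant.

**LEMMA 5.1.** *For every cell and every polynomial* $p$ *of degree at most* $2m$,

$$\|p'\|_j\le Ch^{-1}\|p\|_j,\qquad \Big|\int_{I_j}p\,d(Q_n-Q)\Big|\le C\delta_n\|p\|_j. \tag{11}$$

*If* $p$ *has degree less than* $m$, *then, uniformly in* $p$ *and* $j$,

$$\int_{I_j}p^2\,dQ_n=(1+o(1))\int_{I_j}p^2\,dQ\asymp h\|p\|_j^2. \tag{12}$$

*In particular,* $Q_n(I_j)\le Ch$.

PROOF. Map the cell onto the unit interval. All norms on a finite-dimensional space are equivalent, so $\|p'\|_j\le Ch^{-1}\|p\|_j$ and $\int_{I_j}p^2\,dQ\asymp h\|p\|_j^2$. Integration by parts bounds the integral in (11) by $\delta_n(2\|p\|_j+h\|p'\|_j)$, which proves (11). Applying (11) to $p^2$ gives (12), since $\delta_n=o(h)$. □

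PROOF OF (7) OF THEOREM 2.1. The normal equations state that $\langle\hat f,s\rangle_n=n^{-1}\sum_\nu s(x_\nu)y_\nu$ for all $s\in S$. Taking $s=K_x$ and using (5), we get

$$\hat f(x)=\frac1n\sum_{\nu=1}^nK_x(x_\nu)y_\nu,\qquad E\hat f(x)=\langle K_x,f\rangle_n,\qquad \operatorname{Var}\hat f(x)=\frac{\sigma^2}{n}K_x(x). \tag{13}$$

By the Cauchy–Schwarz inequality,

$$K_x(x)=\max_{0\ne s\in S}\frac{s(x)^2}{\int s^2\,dQ_n},\qquad \mathbf N(x)^{\mathsf T}G^{-1}(q)\mathbf N(x)=\max_{0\ne s\in S}\frac{s(x)^2}{\int s^2\,dQ}.$$

Summing (12) over the cells shows that the ratio of the two maxima tends to $1$ uniformly in $x$. Using (12) on $I_i$ alone shows that both are at most $C/h$. This proves (7). □

The second lemma shows that $K_x$ is concentrated near $x$.

**LEMMA 5.2.** *There is a constant* $\rho\in(0,1)$ *such that, for all* $x$ *and* $j$,

$$\|K_x\|_j\le Ch^{-1}\rho^{|j-i|}. \tag{14}$$

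*Moreover,* $K_x(x)\asymp h^{-1}$.

PROOF. Write $K=K_x$ and $T_j=\sum_{l\ge j}\int_{I_l}K^2\,dQ_n$. Fix $j$ with $i\le j<k_0$. We cut $K$ off to the right of $I_j$.

Continue the knots beyond $1$ with spacing $h$. Put $v=(z-t_j)/h_j$, and let $v_1,\dots,v_m$ be the values of $v$ at $t_{j+1},\dots,t_{j+m}$. These numbers lie in $[1,mM]$ and are at least $1/M$ apart, so their Vandermonde matrix has a bounded inverse. Comparing coefficients, we can therefore write

$$K=\sum_{l=1}^mc_l(v-v_l)^{m-1}\ \text{ on }I_j,\qquad |c_l|\le C\|K\|_j.$$

Let $\tilde K$ equal $K$ on $[0,t_{j+1}]$, and continue it to the right by dropping the $l$th term of this sum on passing $t_{j+l}$. Then $\tilde K\in S$. To the right of $I_j$, it is bounded by $C\|K\|_j$ and is nonzero on at most $m-1$ cells.

Since $K-\tilde K$ vanishes at $x$, (5) gives $\langle K,K-\tilde K\rangle_n=0$. Hence

$$T_{j+1}=\int_{(t_{j+1},1]}K\tilde K\,dQ_n\le T_{j+1}^{1/2}\big(Ch\|K\|_j^2\big)^{1/2}.$$

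By (12), this yields $T_{j+1}\le C(T_j-T_{j+1})$. Thus $T_{j+1}\le\rho^2T_j$, with $\rho^2=C/(C+1)$. As $T_i\le\langle K,K\rangle_n=K(x)$, we obtain

$$h\|K\|_j^2\le C\rho^{2|j-i|}K(x)$$

for all $j\ge i$. Cutting off to the left gives the same bound for $j<i$. We saw above that $K(x)\le C/h$, so (14) follows. Finally,

$$1=\langle K,1\rangle_n\le Ch\sum_j\|K\|_j\le C\big(hK(x)\big)^{1/2},$$

which gives $K(x)\ge c/h$. □

PROOF OF (6), (8) AND (9) OF THEOREM 2.1. Write $K=K_x$ and number the cells as $j=i+d$. For $z\in I_j$, put

$$u=\frac{z-t_i}{h_i},\qquad v=\frac{z-t_j}{h_j},\qquad \tau_d=\frac{t_{i+d}-t_i}{h_i}.$$

Then $|u|\le M(1+|d|)$. For fixed $d$, (2) gives $h_j/h_i\to1$ and $\tau_d\to d$, and hence $u-d-v\to0$, uniformly in $x$ and $z$.

Let $\theta_d$ stand for any quantity that is bounded by $C(1+|d|)^m$ and that, for each fixed $d$, tends to $0$ uniformly in $x$ and $z\in I_{i+d}$. By dominated convergence,

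$$\sum_d\rho^{|d|}|\theta_d|\to0\qquad\text{uniformly in }x. \tag{15}$$

*Step 1: subtract a spline.* Define $R$ on $I_{i+d}$ by

$$R=\begin{cases}B_m(u)-m\sum_{l=1}^{d}(u-\tau_l)^{m-1},&d\ge0,\\[3pt] B_m(u)+m\sum_{l=d+1}^{0}(u-\tau_l)^{m-1},&d<0.\end{cases}$$

Since $B_m$ is monic, $u^m-R$ belongs to $S$. If each $\tau_l$ were equal to $l$, then (4) would give $R=B_m(u-d)$. As $\tau_l\to l$ and $|R|\le C(1+|d|)^m$, we have $R=B_m(v)+\theta_d$.

Let $p$ be the Taylor polynomial of $f$ of degree $m-1$ at $t_i$, and let $A=f^{(m)}(x)h_i^m/m!$. Since $f^{(m)}$ is uniformly continuous, $f=p+Au^m+h^m\theta_d$. Subtracting the spline $p+A(u^m-R)$ from $f$ therefore leaves a function $g$ with

$$g=AB_m(v)+h^m\theta_d\qquad\text{on }I_{i+d}. \tag{16}$$

By (5), subtracting a spline does not change the bias. So (13) and the case $d=0$ of (16) give

$$E\hat f(x)-f(x)=\langle K,g\rangle_n-g(x)=\langle K,g\rangle_n+b(x)+o(h^m). \tag{17}$$

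*Step 2: sum over the cells.* On $I_j$, replace $g$ by $AB_m(v)$, then $Q_n$ by $Q$, and then $q(z)$ by $q(x)$. In view of (14), each replacement changes $\int_{I_j}Kg\,dQ_n$ by $h^m\rho^{|d|}\theta_d$. For the first this follows from (16) and $Q_n(I_j)\le Ch$, for the second from (11) and $\delta_n=o(h)$, and for the third from the uniform continuity of $q$. Thus

$$\int_{I_j}Kg\,dQ_n=Aq(x)\int_{I_j}K(z)B_m(v)\,dz+h^m\rho^{|d|}\theta_d.$$

Now integrate by parts $m$ times. The function $B_{k+1}/(k+1)!$ is a primitive of $B_k/k!$, and (4) gives $B_k(1)=B_k(0)$ for $k\ge2$. Hence

$$\frac1{m!}\int_{I_j}K(z)B_m(v)\,dz=\sum_{l=0}^{m-2}\gamma_l\,h_j^{l+1}\big[K^{(l)}(t_{j+1})-K^{(l)}(t_j)\big]. \tag{18}$$

There is no term with $l=m-1$, because $K^{(m-1)}$ is constant on the cell. By (11) and (14),

$$\|K^{(l)}\|_j\le Ch^{-l-1}\rho^{|d|}. \tag{19}$$

So $h_j$ may be replaced by $h_i$ in (18) with an error $\rho^{|d|}\theta_d$, and we arrive at

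$$\int_{I_j}Kg\,dQ_n=f^{(m)}(x)q(x)\big[F_x(t_{j+1})-F_x(t_j)\big]+h^m\rho^{|d|}\theta_d.$$

The function $F_x$ is continuous, since it involves only derivatives of $K$ of order at most $m-2$. The sum over $j$ therefore telescopes, and (15) gives $\langle K,g\rangle_n=e(x)+o(h^m)$. Together with (17), this proves (6).

The bound (8) follows from (19) on the first and last cells. For $m=1$ the sum defining $F_x$ is empty, and for $m=2$ its only coefficient is $\gamma_0=B_3(0)/6=0$. The assertions about (9) follow, because $\min(i,k_0-i)\ge\min(x,1-x)/h-1$. □

PROOF OF THEOREM 2.2. The inequality $P(\sqrt n\,\delta_n>\lambda)\le C\exp(-2\lambda^2)$ of Dvoretzky, Kiefer and Wolfowitz (1956) shows that $k_0\delta_n\to0$ in probability. Thus, with probability tending to $1$, $\delta_n/h$ is small enough for $\hat f$ and $K_x$ to be uniquely defined and for (8) to hold. Every subsequence has a further subsequence along which (3) holds almost surely. Along it, Theorem 2.1 applies to almost every realization of the design. Hence the normalized remainders tend to $0$ in probability, uniformly over the stated ranges of $x$. □

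PROOF OF THEOREMS 3.1 AND 4.1. Consider first a fixed design. By (13),

$$\frac{\hat f(x)-E\hat f(x)}{\sqrt{\operatorname{Var}\hat f(x)}}=\sum_{\nu=1}^nw_\nu\frac{\varepsilon_\nu}{\sigma},\qquad w_\nu=\frac{K_x(x_\nu)}{\sqrt{nK_x(x)}},\qquad \sum_\nu w_\nu^2=1.$$

Lemma 5.2 gives $w^*=\max_\nu|w_\nu|\le C(nh)^{-1/2}\to0$. For $\eta>0$, the Lindeberg sum is at most $\sigma^{-2}E[\varepsilon_1^2\,1\{w^*|\varepsilon_1|>\eta\sigma\}]$, which tends to $0$. The displayed variable therefore converges in distribution to $N(0,1)$.

By Lemma 5.2 again, $h^m/\sqrt{\operatorname{Var}\hat f(x)}\le C(nh^{2m+1})^{1/2}$. In Theorem 3.1 this ratio is bounded, so (6) and (9) give the assertions. In Theorem 4.1 it tends to $0$, so the whole bias, which is $O(h^m)$, is negligible.

For a random design, apply this argument conditionally along the subsequences in the preceding proof, and remove the conditioning by bounded convergence. □

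PROOF OF PROPOSITION 2.3. (a) We have $B_3(1)=0$, $B_4(0)=-1/30$ and $B_5(0)=0$. Hence $b(1)=0$ and

$$e(1)=-\frac{q(1)h_{k_0}^4}{120}\big[K_1(1)-K_1(0)\big].$$

By Lemma 5.2, $K_1(1)\ge c/h$ and $K_1(0)=o(1/h)$. The assertion follows from (6).

(b) The Bernoulli numbers of even index are nonzero, so $\gamma_r\ne0$ for some $r\in\{0,1\}$, and $r\le m-2$. Let $s$ equal $((z-1)/h_{k_0})^r$ on the last cell, and cut it off to the left as in the proof of Lemma 5.2. Then $s\in S$, $|s|\le C$, and $s$ vanishes outside the last $m$ cells. On these cells $q=q(1)+o(1)$ and $h_j/h_{k_0}\to1$. Identity (18) holds with $s$ in place of $K$. Using it with (11) and summing over the cells, we find

$$\langle s,b\rangle_n=-m!\,q(1)\gamma_rh_{k_0}^{m+1}+o(h^{m+1}).$$

On the other hand, the normal equations give $\langle s,E\hat f-f\rangle_n=0$. By (6), $|\langle s,e\rangle_n|\ge ch^{m+1}$ for large $n$. Since $\int|s|\,dQ_n\le Ch$, the assertion follows. □

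## REFERENCES

AGARWAL, G. G. and STUDDEN, W. J. (1980). Asymptotic integrated mean square error using least squares and bias minimizing splines. *Ann. Statist.* **8** 1307–1325.

BARROW, D. L. and SMITH, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* **36** 293–304.

BEŚKA, M. and DZIEDZIUL, K. (2018). Box-splines orthogonal projections. arXiv:1812.01700.

CATTANEO, M. D., FARRELL, M. H. and FENG, Y. (2020). Large sample properties of partitioning-based series estimators. *Ann. Statist.* **48** 1718–1741.

CLAESKENS, G., KRIVOBOKOVA, T. and OPSOMER, J. D. (2009). Asymptotic properties of penalized spline estimators. *Biometrika* **96** 529–544.

DE BOOR, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Math. Comp.* **30** 765–771.

DE BOOR, C. (1978). *A Practical Guide to Splines*. Springer, New York.

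DEMKO, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14** 616–619.

DOUGLAS, J., JR., DUPONT, T. and WAHLBIN, L. (1975). Optimal $L_\infty$ error estimates for Galerkin approximations to solutions of two-point boundary value problems. *Math. Comp.* **29** 475–483.

DVORETZKY, A., KIEFER, J. and WOLFOWITZ, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

HUANG, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31** 1600–1635.

HUANG, S. Y. and STUDDEN, W. J. (1993). An equivalent kernel method for least squares spline regression. *Statist. Decisions* Suppl. **3** 179–201.

XIAO, L. (2019). Asymptotic theory of penalized splines. *Electron. J. Statist.* **13** 747–794.

YANG, P. and ZHANG, Z. (2026). Natural superconvergence points and asymptotic expansions for spline finite elements in one dimension. arXiv:2608.22304.

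ZHOU, S., SHEN, X. and WOLFE, D. A. (1998). Local asymptotics for regression splines and confidence regions. *Ann. Statist.* **26** 1760–1782.
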